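# Near-Minimax Online Decision-Making over 0-1 Covering Polyhedra with Small Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-information online combinatorial decision problems with loss vectors in $[0,1]^d$. The regret bound of Rajkumar and Agarwal (2014) for *low-dimensional online mirror descent* (LDOMD) measures losses through a norm, and so cannot use their sign. When decisions have unequal sizes, it can exceed the minimax regret by a factor $\Omega(\sqrt d/\ln d)$, whichever regularizer is chosen.

We give a coordinate-adaptive form of LDOMD and prove a nearly matching lower bound for individual instances. Suppose that decisions are Boolean vectors, that none is contained in all the others, and that the upward closure of their convex hull is described by integer covering inequalities with right-hand sides at most $k$. Then, at every horizon, the algorithm is within a factor $O(k\ln^2 d)$ of the minimax regret of that instance. The case $k=1$ includes $s$–$t$ paths in any directed or undirected graph, $s$–$t$ cuts, and bipartite vertex and edge covers. On Boolean spaces the algorithm runs in polynomial time, given an offline oracle for nonnegative costs. The lower bound uses i.i.d. losses. We also exhibit non-Boolean polytopes on which every fixed i.i.d. distribution asymptotically falls short of the minimax regret by a factor $\Omega(\sqrt d)$.

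## 1 Introduction

In online combinatorial decision-making, a learner repeatedly picks a path, cut, tree or similar structure, and pays a cost that is linear in a $d$-dimensional representation of it. A classical assumption is that each coordinate of the loss vector lies in $[0,1]$ [18, 14, 2]. Rajkumar and Agarwal [16] gave a general regret bound for this setting through the LDOMD algorithm. For Boolean representations, this bound is tight on the hardest decision space with given size parameters [2].

Other work asks for optimality on each individual space. Srebro et al. [17] and Gatmiry et al. [10] show that some regularizer is always near-optimal when the decision set and the loss set are centrally symmetric. The latter obtain a constant factor, with preprocessing exponential in $d$, and leave the non-symmetric case open. Fan et al. [8] show that Hedge is within $O(\sqrt{\ln d})$ of optimal on every Boolean space, and is optimal for paths in acyclic graphs. They assume that every decision has loss in $[-1,1]$, which again gives a symmetric loss set.

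The asymmetry of $[0,1]^d$ matters once decisions have different sizes. Consider a path of $n$ edges in parallel with a single edge. With signed losses, the regret over $T$ trials is of order $n\sqrt T$. With losses in $[0,1]$, the long path is competitive only if its edges have average loss at most $1/n$. Such losses have small variance, and for large $T$ the regret drops to about $\sqrt{nT}$. First-order regret bounds capture this example, but are polynomially loose on graphs whose parts have different scales (Section 5).

In this work, we introduce an explicit quantity $\Gamma_T$ that accounts for this effect. A variant of LDOMD has regret $O(\Gamma_T\ln d)$ on every nontrivial 0-1 polytope (Theorem 4). Our main result is that every algorithm has regret $\Omega(\Gamma_T/(k\ln d))$ if the upward closure of the polytope has an integer covering description with right-hand sides at most $k$ (Theorem 5). For constant $k$, this determines the minimax regret of every instance and horizon up to a factor $O(\ln^2 d)$. To our knowledge, no such result was known for losses in $[0,1]^d$, even for shortest paths in general acyclic graphs.

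The algorithm is assembled from known parts: second-order corrections [4], separate learning rates for separate coordinates [9, 3, 5], and splitting into positive and negative parts [12]. Its data-dependent bound (Theorem 3) adapts these ideas to polytopes. The closest such bound is that of Chen et al. [5] for experts; see also [13, 7]. The new contributions are the worst-case analysis through $\Gamma_T$ and the lower bound.

Section 2 gives background. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 applies both to online routing, and Section 6 shows a limit of the method for general polytopes. Proofs not given in the text are in the appendices.

## 2 Preliminaries and Background

**Notation.** Inequalities between vectors hold coordinatewise, $\mathbf 1$ is the all-ones vector, and $s_+=\max(s,0)$. All constants hidden in asymptotic notation are absolute.

**Problem Setup.** We are given a finite set $\mathcal C$ and an injective map $\phi:\mathcal C\to\mathbb R^d$. On trial $t$, the learner draws $c^t\in\mathcal C$, observes $\ell^t\in[0,1]^d$, and pays $\phi(c^t)\cdot\ell^t$. Write

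$$P=\mathrm{conv}(\phi(\mathcal C)),\qquad h(u)=\min_{x\in P}x\cdot u,\qquad L=\textstyle\sum_{t=1}^T\ell^t .$$

A point $x\in P$ is *optimal for* $u$ if $x\cdot u=h(u)$. The regret is $R_T=\sum_t\phi(c^t)\cdot\ell^t-h(L)$. The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $\mathbf E[R_T]$ over loss sequences.

**LDOMD.** This algorithm runs mirror descent on $P$ with a Legendre function $F$, starting from a point $x^1$. On each trial it samples a decision whose mean is the current iterate. Below, $B_F$ is the Bregman divergence of $F$.

**Theorem 1** (Regret bound for LDOMD [16, Theorem 3]). *Suppose that $B_F(\phi(c),x^1)\le D^2$ for all $c$, that $\|\ell^t\|\le G$ for all $t$, and that $F$ is $\alpha$-strongly convex on $P$ in the dual norm $\|\cdot\|_*$. Then a suitable step size gives $\mathbf E[R_T]\le DG\sqrt{2T/\alpha}$.*

Let $\Delta$ be the $L_1$ diameter of $P$. If the hypotheses cover all losses in $[0,1]^d$, then $\|x-x'\|_1\le2G\|x-x'\|_*\le4DG\sqrt{2/\alpha}$ for all $x,x'\in P$. Hence, for every regularizer and norm,

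$$DG\sqrt{2T/\alpha}\ \ge\ \Delta\sqrt T/4. \tag{1}$$

**First-Order Bounds.** Suppose decisions are Boolean vectors with at least $m_0$ and at most $m$ ones. Then $h(L)\le m_0T$, and the first-order bound for Component Hedge [14] gives regret $O(\sqrt{m_0mT\ln d}+m\ln d)$.

**Lower Bounds from Ties.** Let $R_T^{\rm iid}$ be the supremum of $Th(\mathbf E\ell^1)-\mathbf E\,h(L)$ over i.i.d. loss distributions on $[0,1]^d$. Against such losses, every algorithm pays at least $h(\mathbf E\ell^1)$ per trial in expectation. Therefore $R_T^*\ge R_T^{\rm iid}$. It is well known that ties between decisions force regret of order $\sqrt T$ [1]. We use the following version.

**Lemma 2** (Regret from a tie). *Let $x,x'\in P$ both be optimal for $u\in[0,1]^d$. Let $\tau\in[1/T,1]$ and $y\in[0,1]^d$ satisfy $\tau y\le u$. Then*

$$R_T^{\rm iid}\ \ge\ \tfrac1{22}\sqrt{T\tau}\;\,y\cdot(x-x').$$

**Dominants.** The upward closure $P^\uparrow=P+\mathbb R^d_+$ is called the *dominant* of $P$. Since losses are nonnegative, a learner may work with any $x\in P^\uparrow$ and play a distribution whose mean is at most $x$.

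## 3 Coordinate-Adaptive LDOMD (CA-LDOMD)

The algorithm is shown in Figure 1. Like LDOMD, it uses one Bregman projection and one decomposition per trial. It projects from the cumulative losses, gives each coordinate its own learning rate $1/w_j$, and does not need to know $T$.

---

**Algorithm** CA-LDOMD

**Inputs:** Finite set $\mathcal C$; mapping $\phi:\mathcal C\to\mathbb R^d$

**Parameters:** Closed convex $\mathcal K$ with $P\subseteq\mathcal K\subseteq P^\uparrow$; center $z\in\mathbb R^d$; $\epsilon>0$; $\Lambda\ge1$

**Initialize:**
- $A=V=0\in\mathbb R^{2d}$
- $\Omega=\{(p,q)\in\mathbb R_+^{2d}: z+p-q\in\mathcal K\}$
- $F_\epsilon(s)=s\ln(s/\epsilon)-s+\epsilon$

**For** $t=1,2,\ldots$:
- $w_j\leftarrow\sqrt{4+V_j/\Lambda}$ for all $j$
- $y^t=(p^t,q^t)\leftarrow\operatorname{argmin}_{y\in\Omega}\sum_j\big(A_jy_j+w_jF_\epsilon(y_j)\big)$ [Projection step]
- Draw $c^t$ so that $\mathbf E[\phi(c^t)]\le x^t:=z+p^t-q^t$ [Decomposition step]
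- Receive $\ell^t$, and set $r^t=(\ell^t,-\ell^t)$
- $A_j\leftarrow A_j+r^t_j+(r^t_j)^2/w_j$ and $V_j\leftarrow V_j+(r^t_j)^2$ for all $j$

---

Figure 1: The CA-LDOMD algorithm.

**Theorem 3** (Regret bound for CA-LDOMD). *Suppose $|\phi_i(c)-z_i|\le\epsilon e^\Lambda$ for all $c$ and $i$. Then for every $T$, every loss sequence and every $c\in\mathcal C$,*

$$\mathbf E\Big[\sum_{t=1}^T\phi(c^t)\cdot\ell^t\Big]-\phi(c)\cdot L\ \le\ \sum_{i=1}^d|\phi_i(c)-z_i|\big(3\sqrt{\Lambda L_i}+2\Lambda\big)+2\epsilon d\big(2+\sqrt{T/\Lambda}\big).$$

### 3.1 CA-LDOMD with 0-1 Polytopes

Let $\phi(\mathcal C)\subseteq\{0,1\}^d$. A coordinate that equals 1 in every decision does not affect regret, and can be deleted. If the zero vector is then a decision, playing it gives no regret. We call the space *reduced* if it has no such coordinate and $0\notin\phi(\mathcal C)$. This implies $d\ge2$.

Let $g(s)=s/\sqrt{1+s}$, which is within a factor $\sqrt2$ of $\min(s,\sqrt s)$. Define

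$$\Gamma_T=\max\Big\{\sum_{i=1}^d\phi_i(c)\,g(Tu_i)\ :\ u\in[0,1]^d,\ \ \phi(c)\text{ is optimal for }u\Big\}.$$

Here $g(Tu_i)$ is the scale on which a cumulative loss with mean $Tu_i$ can fluctuate. A decision is charged only for mean losses under which it remains optimal. Taking $u=\mathbf 1$ gives the first inequality below, and Cauchy–Schwarz gives the second:

$$m_0\sqrt{T/2}\ \le\ \Gamma_T\ \le\ \sqrt{m_0mT}. \tag{2}$$

**Theorem 4** (Worst-case regret on 0-1 polytopes). *On any reduced Boolean space, CA-LDOMD with $\mathcal K=P^\uparrow\cap[0,1]^d$, $z=0$, $\epsilon=1/d$ and $\Lambda=\ln(ed)$ satisfies, for all $T$,*

$$\mathbf E[R_T]=O\big(\Gamma_T\sqrt{\ln d}+\min(d,\Gamma_T)\ln d\big).$$

*Given an oracle minimizing $\phi(c)\cdot u$ for $u\ge0$, this bound can be attained in polynomial time per trial.*

### 3.2 CA-LDOMD with General Polytopes

Suppose $\|\phi(c)-z\|_1\le m$ for all $c$. Take $\epsilon=m/d$ and $\Lambda=\ln(ed)$. Theorem 3, together with the trivial bound $2mT$ when $T<\Lambda$, gives regret $O(m\sqrt{T\ln(ed)})$. For Boolean vectors with $z=0$ and $m\le d$, one can take $\Lambda=\ln(ed/m)$ instead. Thus the three general-purpose bounds that [16] derives from Theorem 1 all follow, up to constants.

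If $\mathbf 1\cdot\phi(c)$ is the same for all $c$, as in the five numbered examples and the transportation problem of [16], the sign of the losses makes little difference. All decisions are tied under $u=\mathbf 1$. Applying Lemma 2 to a diameter $x,x'$, with $\tau=1$ and $y$ the indicator of $\{i:x_i>x'_i\}$, gives $R_T^*\ge\Delta\sqrt T/44$. So any center $z\in P$ is optimal within $O(\sqrt{\ln(ed)})$. For unequal sizes, the gain over Theorem 1 can be polynomial.

**Example 1** (Prefix codes [15]). Let $\phi(\mathcal C)$ consist of the leaf-depth vectors of full binary trees with $n$ labeled leaves. Here $\Delta=\Omega(n^2)$, so the bound of Theorem 1 is $\Omega(n^2\sqrt T)$.

In a tree $c$ that is optimal for $L$, no subtree outweighs the sibling of its parent, since swapping the two would lower the cost. Weight therefore at least doubles every two levels toward the root. This gives $L_i\le T\min(1,\,n2^{-\lfloor\phi_i(c)/2\rfloor})$, and so $\phi_i(c)\sqrt{L_i}=O(\sqrt T\ln n)$. With $z=0$, $\epsilon=1/n$ and $\Lambda=\ln(en^2)$, Theorem 3 gives regret

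$$O\big(n\sqrt T\ln^{3/2}n+n^2\ln n\big).$$

For $n=3\cdot2^j$, a tree is optimal for $\mathbf 1$ if it has $n/3$ leaves at depth $j+1$ and the rest at depth $j+2$. Applying Lemma 2 to two such trees with disjoint sets of shallow leaves gives $R_T^*\ge n\sqrt T/66$.

## 4 Covering Polyhedra

We call a Boolean space *$k$-covering* if

$$P^\uparrow=\{x\in\mathbb R_+^d:\ a_j\cdot x\ge b_j\ \text{ for all }j\}$$

for some vectors $a_j\in\mathbb Z_+^d$ and integers $1\le b_j\le k$. The number of inequalities is unrestricted. Deleting coordinates that always equal 1 preserves this property: substitute 1 for them, and drop the inequalities that become trivial.

**Theorem 5** (Lower bound for covering polyhedra). *For every reduced $k$-covering Boolean space and every $T\ge1$,*

$$R_T^*\ \ge\ R_T^{\rm iid}\ \ge\ \frac{\Gamma_T}{132\,(k+1)\lceil\log_2(2d^2)\rceil}.$$

The difficulty is that $\Gamma_T$ involves one optimal decision, whereas Lemma 2 needs two that are far apart. The proof raises the losses of the given decision as far as its optimality allows. The Lagrange multipliers of this maximization give a direction in which the cost stays tied. The covering condition then lets us take a long step in that direction.

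Combining Theorems 4 and 5 with (2) gives the following.

**Corollary 6** (Near-optimality on each instance). *On every reduced $k$-covering Boolean space, the algorithm of Theorem 4 satisfies*

$$\mathbf E[R_T]=O(k\ln^2d)\cdot R_T^*\qquad\text{for all }T\ge1 .$$

*For $T\ge d^2\ln d$, the factor is $O(k\ln^{3/2}d)$. The algorithm does not need to know $T$, $k$ or $\Gamma_T$.*

**Example 2** (Ideal clutters). The spaces with $k=1$ are those whose minimal decisions form an *ideal clutter*, meaning that the natural covering linear program is integral. Standard examples [6] are $s$–$t$ paths, $s$–$t$ cuts, rooted arborescences, parity joins, dijoins, and set covers with a totally unimodular incidence matrix. The last class includes bipartite vertex covers, bipartite edge covers and interval covers.

**Example 3** (Disjoint paths). Unions of $k$ arc-disjoint $s$–$t$ paths in a digraph form a $k$-covering space. By max-flow min-cut and flow integrality, a vector $x\ge0$ lies in $P^\uparrow$ exactly when $\sum_{i\in B}\min(x_i,1)\ge k$ for every $s$–$t$ cut $B$. Equivalently, $\sum_{i\in B\setminus B'}x_i\ge k-|B'|$ for all such $B$ and all $B'\subseteq B$ with $|B'|<k$.

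**Remark on the dependence on $k$.** The $(d-1)$-subsets of $d$ elements form a $(d-1)$-covering space, with inequalities $\sum_{i\in S}x_i\ge|S|-1$. Here $\Gamma_T=\Theta(d\sqrt T)$, while running Hedge on the omitted element gives regret $O(\sqrt{T\ln d})$. So the linear dependence on $k$ in Theorem 5 is necessary, up to logarithmic factors.

## 5 Application to an Online Routing Problem

Let $\mathcal C$ be the set of simple $s$–$t$ paths in a directed or undirected graph with $d$ edges and at least two such paths. Cycles are allowed, since the oracle only sees nonnegative costs. Let $E_0$ be the set of edges common to all these paths, and let $\mathrm{dist}(a,b)$ be the least number of edges on a path from $a$ to $b$. After deleting the coordinates in $E_0$, we have

$$\Gamma_T=\max_{c\in\mathcal C}\ \max_{u\ge0}\Big\{\sum_{i\in c\setminus E_0}g(Tu_i)\ :\ \sum_{i\in c[a,b]}u_i\le\mathrm{dist}(a,b)\ \text{ for every subpath }c[a,b]\Big\}.$$

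The constraints are necessary because subpaths of a shortest path are shortest. They are also sufficient. If every edge outside $c$ has loss 1, then any detour costs at least as much as the progress it makes along $c$.

By Corollary 6, CA-LDOMD is within $O(\ln^2d)$ of the minimax regret on every such graph. For instance, on the complete graph with $n$ vertices the whole path has weight at most 1, and $\Gamma_T=\Theta(\min(T,\sqrt{nT}))$. The next example separates the algorithm from its predecessors.

**Example 4** (Two scales in series). Let $n\ge4$ be a perfect square. Place a directed path of $n$ edges in parallel with a single edge, and follow it by $\sqrt n$ pairs of parallel edges in series. Then $d=\Theta(n)$ and $\Gamma_T\le2\sqrt{nT}$. For $T\ge\sqrt n$ we obtain:

| Quantity | Size |
|---|---|
| Bound of Theorem 1, for any regularizer and norm, by (1) | $\Omega(n\sqrt T)$ |
| Actual worst-case regret of LDOMD with unnormalized entropy, started at its minimizer, for any fixed step size (Appendix D) | $\Omega(n^{3/4}\sqrt T)$ |
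| Regret of CA-LDOMD | $O(\sqrt{nT}\ln n)$ |

## 6 General Polytopes and I.I.D. Losses

Theorems 4 and 5 show that i.i.d. losses are nearly worst-case on Boolean spaces with small $k$. This fails for general polytopes.

**Proposition 7** (Gap for general polytopes). *For every even $d$, there is a finite space with $\phi(\mathcal C)\subset\mathbb R_+^d$ such that:*

1. *$R_T^*\ge\sqrt{dT}/4$ whenever $d/2$ divides $T$;*
2. *every fixed i.i.d. loss distribution has $Th(\mathbf E\ell^1)-\mathbf E\,h(L)\le2\sqrt T$ for all sufficiently large $T$.*

## 7 Conclusion

For losses in $[0,1]^d$, a coordinate-adaptive form of LDOMD is within a polylogarithmic factor of the minimax regret on every nontrivial Boolean covering space with bounded right-hand sides. Any bound obtained from Theorem 1 can be polynomially larger on these spaces. We have not obtained a constant factor, and we do not settle the question of [10] for all non-symmetric sets. By Proposition 7, a characterization for all polytopes must go beyond fixed i.i.d. loss distributions.

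## A Supplement to Section 2 (Proof of Lemma 2)

Let $\xi_1,\ldots,\xi_T$ be independent Bernoulli variables with mean $p=\tau/2$, and set

$$\ell^t=\tfrac12\big(u+(\xi_t-p)y\big).$$

These losses lie in $[0,1]^d$ and have mean $u/2$. Put $Z=\sum_t(\xi_t-p)$, so that $L=(Tu+Zy)/2$. Since $h(L)\le\min(x\cdot L,\,x'\cdot L)$ and $\mathbf EZ=0$,

$$Th(u/2)-\mathbf E\,h(L)\ \ge\ \tfrac14\,\mathbf E|Z|\cdot|y\cdot(x-x')|.$$

The variance of $Z$ is $\sigma^2=Tp(1-p)\ge T\tau/4\ge1/4$. Hence $\mathbf EZ^4\le3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives

$$\mathbf E|Z|\ \ge\ \frac{\sigma^3}{\sqrt{\mathbf EZ^4}}\ \ge\ \frac{\sqrt{T\tau}}{2\sqrt7}.$$

The lemma follows because $8\sqrt7<22$. ∎

## B Supplement to Section 3 (Upper Bounds)

### B.1 Proof of Theorem 3

Let $\Phi_t$ be the objective minimized on trial $t$, and let $w^t$ be its weights. Write $a^t_j=r^t_j+(r^t_j)^2/w^t_j$.

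The minimizer $y^t$ exists because $F_\epsilon$ is superlinear. It is strictly positive, because $\Omega$ is closed under adding positive multiples of $\mathbf 1$ and $F_\epsilon'(0+)=-\infty$.

The weights are nondecreasing in $t$, and $F_\epsilon\ge0$. Together with first-order optimality of $y^t$, this gives, for all $y\in\Omega$,

$$\Phi_{t+1}(y)\ \ge\ \Phi_t(y)+a^t\cdot y\ \ge\ \Phi_t(y^t)+\sum_j\Big[a^t_jy_j+w^t_j\Big(y_j\ln\frac{y_j}{y^t_j}-y_j+y^t_j\Big)\Big].$$

The minimum of the $j$-th bracket over $y_j\ge0$ is $w^t_jy^t_j(1-e^{-a^t_j/w^t_j})$. We have $e^{-s-s^2}\le1-s$ for $|s|\le1/2$. Taking $s=r_j^t/w_j^t$ shows that this minimum is at least $r^t_jy^t_j$. Summing over $t$ and using $\Phi_1\ge0$, we get

$$\sum_{t=1}^T\ell^t\cdot(x^t-z)=\sum_{t=1}^Tr^t\cdot y^t\ \le\ \Phi_{T+1}(y)\qquad\text{for all }y\in\Omega. \tag{3}$$

Let $V_j^t=\sum_{s\le t}(r_j^s)^2$. Since $\Lambda\ge1$, we have $w_j^t\ge\sqrt{V_j^t/\Lambda}$. Therefore

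$$\sum_{t=1}^T\frac{(r^t_j)^2}{w^t_j}\le2\sqrt{\Lambda V_j^T},\qquad w_j^{T+1}\le2+\sqrt{V_j^T/\Lambda}.$$

Take $y=\big((\phi(c)-z)_+,\,(z-\phi(c))_+\big)$. The hypothesis gives $F_\epsilon(y_j)\le\Lambda y_j+\epsilon$, so

$$\Phi_{T+1}(y)\le(\phi(c)-z)\cdot L+\sum_jy_j\Big(3\sqrt{\Lambda V^T_j}+2\Lambda\Big)+\epsilon\sum_j\Big(2+\sqrt{V^T_j/\Lambda}\Big).$$

Finally, $V_i^T=V_{d+i}^T\le L_i\le T$ and $\mathbf E[\phi(c^t)\cdot\ell^t]\le x^t\cdot\ell^t$. Substituting into (3) proves the theorem. ∎

### B.2 Proof of Theorem 4

Define $v_i=4\sqrt{\Lambda(L_i+\Lambda)}$, which is at least $3\sqrt{\Lambda L_i}+2\Lambda$. Apply Theorem 3 to a decision that is optimal for $L+v$. This gives

$$\mathbf E[R_T]\le h(L+v)-h(L)+4+2\sqrt T .$$

The last two terms are $O(\Gamma_T)$ by (2).

**Case 1: $T<\Lambda$.** Every coordinate of $L+v$ is at most $7\Lambda$. So $h(L+v)\le7\Lambda m_0=O(\Lambda\min(d,\Gamma_T))$, and $h(L)\ge0$.

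**Case 2: $T\ge\Lambda$.** For $s\in(0,1]$, let $X^s\in\phi(\mathcal C)$ be optimal for $U=L+sv$. The function $s\mapsto h(L+sv)$ is piecewise linear, so

$$h(L+v)-h(L)=\int_0^1X^s\cdot v\,ds .$$

Every coordinate of $U$ is at most $7T$. We can therefore use $u=U/(7T)$ in the definition of $\Gamma_T$. Since $g(U_i)\le7g(U_i/7)$, this gives $\sum_iX_i^s\,g(U_i)\le7\Gamma_T$. We now bound $v_i$ according to the size of $U_i$.

- If $U_i\ge1$, then $g(U_i)\ge\sqrt{U_i/2}\ge\sqrt{s(L_i+\Lambda)/2}$. So $v_i\le4\sqrt{2\Lambda/s}\;g(U_i)$.
- If $U_i<1$, then $sv_i\le U_i\le\sqrt2\,g(U_i)$. Also $L_i<1$, so $v_i\le6\Lambda$.

It follows that

$$X^s\cdot v\ \le\ 28\sqrt{2\Lambda/s}\;\Gamma_T+\min\big(6d\Lambda,\ 10\Gamma_T/s\big).$$

The first term integrates to at most $80\sqrt\Lambda\,\Gamma_T$. The second integrates to at most $6d\Lambda$. Splitting its integral at $s=1/(d\Lambda)$ also bounds it by $6+10\Gamma_T\ln(d\Lambda)$. This proves the regret bound.

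**Running time.** Stationarity in the direction that increases $p_i$ and $q_i$ equally gives $p^t_iq^t_i\le\epsilon^2$, because $A_i+A_{d+i}\ge0$. Since $0\le p^t_i-q^t_i\le1$, the minimizer lies in $[0,2]^{2d}$. On this box the objective is 1-strongly convex in the Euclidean norm.

We use three standard consequences of the ellipsoid method [11]. A linear optimization oracle for the rational polyhedron $P^\uparrow$ gives, in polynomial time:

- separation from $P^\uparrow$;
- approximate convex minimization over bounded sets defined by this separation routine and further linear constraints;
- decomposition of a rational point of $P^\uparrow$ into a convex combination of vertices plus a nonnegative vector.

We can thus compute and decompose a point of $P^\uparrow$ within $L_1$ distance $1/t^2$ of $x^t$. Adding a small multiple of $\mathbf 1$ repairs any infeasibility. The exact iterates depend only on the losses, so these errors do not propagate. They add less than 2 to the regret. ∎

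## C Supplement to Section 4 (Proof of Theorem 5)

Set

$$\gamma=22(k+1)R_T^{\rm iid}/\sqrt T,\qquad J=\lceil\log_2(2d^2)\rceil .$$

We must show that $\Gamma_T\le6J\gamma\sqrt T$. Fix $X\in\phi(\mathcal C)$ with support $I$. For $\kappa\in(0,1]$, define the polytope

$$\mathcal U_\kappa=\{u\in[0,1]^d:\ u_i\le\kappa\ \ \forall i\notin I,\quad u\cdot(Y-X)\ge0\ \ \forall Y\in\phi(\mathcal C)\}.$$

**Step 1: A maximizer yields a tie.** Let $\tau\in[1/T,1]$. Let $f$ be smooth and concave on $[0,1]$, with $f'\le\tau^{-1/2}$. Let $u$ maximize $\sum_{i\in I}f(u_i)$ over $\mathcal U_\kappa$.

The constraints are linear, so there are nonnegative Karush–Kuhn–Tucker multipliers: $\mu$ for the upper bounds, $\nu$ for $u\ge0$, and $\lambda_Y$ for the optimality constraints. Define $\delta_i=X_if'(u_i)-\mu_i$. Stationarity and complementary slackness give

$$\delta=-\sum_Y\lambda_Y(Y-X)-\nu,\qquad u\cdot\delta=0. \tag{4}$$

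Moreover, $\mu_i>0$ only if $u_i$ is at its upper bound, which is 1 on $I$ and $\kappa$ elsewhere.

Consider $x=X-\frac{\sqrt\tau}{k+1}\delta$. Since $\delta\le\tau^{-1/2}X$, we have $x\ge\frac k{k+1}X\ge0$. We check each covering inequality $a\cdot x\ge b$.

- If $a\cdot X=b$, then $a\cdot(Y-X)\ge0$ for all $Y$, and $a\cdot\nu\ge0$. By (4), $a\cdot\delta\le0$, so $a\cdot x\ge b$.
- Otherwise $a\cdot X\ge b+1$ by integrality. Then $a\cdot x\ge\frac k{k+1}(b+1)\ge b$, because $b\le k$.

Thus $x\in P^\uparrow$, and there is some $x'\in P$ with $x'\le x$. By (4), $u\cdot x'\le u\cdot x=u\cdot X$, so both $X$ and $x'$ are optimal for $u$. For $i\in I$, the bounds $x'_i\le x_i$ and $x'_i\le1$ give

$$X_i-x'_i\ \ge\ \tfrac{\sqrt\tau}{k+1}(\delta_i)_+ .$$

Apply Lemma 2 to $X$ and $x'$, with $y_i=X_i\min(u_i,\tau)/\tau$. The result is

$$\sum_{i\in I}(\delta_i)_+\min(u_i,\tau)\ \le\ \gamma. \tag{5}$$

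**Step 2: The linear objective.** Let $H(\kappa)=\max_{u\in\mathcal U_\kappa}u\cdot X$. For $\kappa\le1/2$, apply Step 1 with $f(s)=s$ and $\tau=1$, so that $\delta=X-\mu$. From $u\cdot\delta=0$ and (5),

$$H(\kappa)=\sum_{i\in I}\mu_i+\kappa\sum_{i\notin I}\mu_i,\qquad \kappa\sum_{i\notin I}\mu_i=\sum_{i\in I}u_i\delta_i\le\gamma .$$

Any $u'\in\mathcal U_{2\kappa}$ has $u'\cdot\delta\le0$ by (4). Hence

$$u'\cdot X\ \le\ u'\cdot\mu\ \le\ \sum_{i\in I}\mu_i+2\kappa\sum_{i\notin I}\mu_i .$$

This shows that $H(2\kappa)\le H(\kappa)+\gamma$.

Because the space is reduced, each $i\in I$ is omitted by some decision $Y$. For $u\in\mathcal U_\kappa$, the inequality $u\cdot X\le u\cdot Y$ then forces $u_i\le\kappa d$. So $H(\kappa)\le\kappa d^2$, and in particular $H(2^{-J})\le1/2$. Doubling $J$ times gives $H(1)\le\frac12+J\gamma$.

This holds for every $X$. If $X$ has minimal support, the vector equal to $1/|I|$ on $I$ and 1 elsewhere lies in $\mathcal U_1$, so $H(1)\ge1$. Consequently,

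$$J\gamma\ge\tfrac12,\qquad\text{and}\qquad H(1)\le2J\gamma\ \text{ for every }X. \tag{6}$$

**Step 3: From the linear objective to $g$.** For $\tau>0$, let

$$f_\tau(s)=\frac s{\sqrt{s+\tau}},\qquad M(\tau)=\max_{u\in\mathcal U_1}\sum_{i\in I}f_\tau(u_i).$$

Since $g(Ts)=\sqrt T f_{1/T}(s)$, it suffices to prove $M(1/T)\le6J\gamma$.

The function $f_\tau$ is concave, and $f_\tau'(s)=\frac{s+2\tau}{2(s+\tau)^{3/2}}\le\tau^{-1/2}$. As $f_\tau(s)$ is convex in $\tau$,

$$f_\tau(s)-f_{2\tau}(s)\ \le\ \frac{s\tau}{2(s+\tau)^{3/2}}\ \le\ f'_\tau(s)\min(s,\tau). \tag{7}$$

For $\tau\in[1/T,1)$, apply Step 1 with $f=f_\tau$ and $\kappa=1$, and sum the left side of (7) over $s=u_i$, $i\in I$.

- If $u_i<1$, then $\delta_i=f'_\tau(u_i)$. By (5) and (7), these coordinates contribute at most $\gamma$ in total.
- At most $H(1)$ coordinates have $u_i=1$, and by (7) each contributes at most $\tau/2$.

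Therefore

$$M(\tau)\le M(2\tau)+\gamma+\tau H(1)/2 .$$

Start at $\tau_0=\max(1/T,\,d^{-2})$ and double until $\tau\ge1$. This takes at most $J$ steps, and the values of $\tau$ below 1 sum to less than 2. For $\tau\ge1$ we have $f_\tau(s)\le s$, so $M(\tau)\le H(1)$. By (6),

$$M(\tau_0)\le J\gamma+2H(1)\le5J\gamma .$$

If $\tau_0=1/T$, we are done. Otherwise $\tau_0=d^{-2}$, and

$$f_{1/T}(s)-f_{\tau_0}(s)\ \le\ \sqrt s\Big(1-\sqrt{\tfrac s{s+\tau_0}}\Big)\ \le\ \frac{\tau_0\sqrt s}{s+\tau_0}\ \le\ \frac1{2d}.$$

Hence $M(1/T)\le M(\tau_0)+\frac12\le6J\gamma$, again by (6). ∎

## D Supplement to Section 5 (Entropic LDOMD in Example 4)

The polytope is a product of segments and the regularizer is separable, so LDOMD acts independently on each segment. Let $\eta$ be the step size.

Give loss 1 to every edge of the long path, and loss 0 to the edge parallel to it. Let $\theta^t$ be the weight on the long path, and put $\psi(\theta)=n\ln\theta-\ln(1-\theta)$. This function is increasing. The initialization gives $\psi(\theta^1)=0$, and each update lowers $\psi$ by $\eta n$. Since $\psi(1/2)=-(n-1)\ln2\le-n/2$, we have $\theta^t\ge1/2$ while $t-1\le1/(2\eta)$. This segment contributes regret at least $\frac n2\min(T,\frac1{2\eta})$.

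On each of the $\sqrt n$ pairs, alternate the losses $(1,0)$ and $(0,1)$. Each pair contributes regret $\frac12\tanh(\eta/2)$ every two trials. The total is

$$\Omega\big(n\min(T,1/\eta)+\sqrt n\,T\min(\eta,1)\big).$$

For $T\ge\sqrt n$, this is $\Omega(n^{3/4}\sqrt T)$ for every $\eta$. ∎

## E Supplement to Section 6 (Proof of Proposition 7)

Let $d=2n$, and group the coordinates into pairs $(a_j,b_j)$. Let $\mathcal C=\{-1,-1+\frac1n,\ldots,1\}^n$. Define $\phi$ by

$$\phi(c)\cdot\ell=\sum_{j=1}^n\Big[\frac{\ell_{a_j}+\ell_{b_j}}2+c_j\frac{\ell_{a_j}-\ell_{b_j}}2+c_j^2\beta_j(\ell)\Big],\qquad\beta_j(\ell)=\frac1{4n}\sum_{i>j}(\ell_{a_i}+\ell_{b_i}).$$

This map is nonnegative. It is injective because $\phi_{a_j}(c)-\phi_{b_j}(c)=c_j$.

**Part 1.** Use $n$ phases of length $T/n$, with the following losses in phase $j$.

- Pair $j$ receives $(1,0)$ or $(0,1)$ by independent fair coins. Let $\sigma_j\in\{\pm1\}$ be the better value of $c_j$ over this phase.
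- Each later pair receives $(0,0)$.
- Each earlier pair $i$ receives whichever of $(1,0)$ and $(0,1)$ has $\ell_{a_i}-\ell_{b_i}=-\sigma_i$.

In phase $j$ we have $\beta_i\le1/4$ for all $i$, and $\beta_i=0$ for $i\ge j$. So on every trial of the phase, $\sigma_i$ minimizes the $i$-th summand for each $i\ne j$. In the $j$-th summand, the learner's linear term has mean zero. By Khintchine's inequality, $\sigma_j$ gains at least $\frac12\sqrt{T/(2n)}$ there in expectation. Summing over the phases gives expected regret at least $\sqrt{dT}/4$ against $\sigma$.

**Part 2.** Fix a distribution with mean $u$. The case $u=0$ is trivial, so let $j^*$ be the last pair with nonzero mean. The quantity $Th(u)-\mathbf E\,h(L)$ splits over the $n$ summands.

Summands with $j>j^*$ vanish. Summand $j^*$ is linear in $c_{j^*}$, and contributes at most $\sqrt T/2$.

For $j<j^*$ we have $\beta_j(u)>0$. The mean loss is then strictly convex in $c_j$, so it has at most two minimizers on the grid, and they are adjacent. Their losses differ by at most $\frac1{2n}+\frac2n\cdot\frac12=\frac3{2n}$ per trial, so they contribute at most $\frac3{4n}\sqrt T$. Every other grid point has a fixed positive gap in mean, and contributes $o(1)$ by Hoeffding's inequality.

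The total is at most $\frac54\sqrt T+o(1)$. ∎
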